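\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title[Limit densities and their domains of attraction]
{Limit densities of eigenvalues and their domains of attraction in unitary ensembles of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the unitary ensembles of a fixed measure on the line, contracted by a regularly varying sequence $c_N$, with recurrence coefficients $a_n,b_n=O(c_n)$. We find all joint limits of the density of eigenvalues and of $(a_1\cdots a_N)^{1/N}/c_N$. When the second limit is positive, we characterize the measures attracted to each joint limit. No regularity of the measure is assumed: the criterion consists of a moment bound and a local count of intervals of prescribed mass. It gives necessary and sufficient conditions for Freud-type asymptotics of the coefficients to hold boundedly in the mean, and for Stahl--Totik regularity on compact real sets of positive capacity. For weights $\omega$ with unbounded support and monotone tails, no assumption on the contraction or on the coefficients is needed. Every limit law other than $\delta_0$ is then a Nevai--Ullman law, and the semicircle law holds if and only if $-\log\omega$ is asymptotically even and regularly varying with index $2$.
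\end{abstract}

\maketitle

\section{Introduction and main results}

Since the work of Wigner [Wi], the semicircle law has played for random matrices the part that the normal law plays for sums of independent variables. For sums, the classical theory answers two further questions: which laws occur as limits, and which distributions are attracted to each of them. This paper treats the same two questions for unitary ensembles.

Let $\mu$ be a probability measure on $\R$ with infinite support and finite moments. The eigenvalues of its unitary ensemble of order $N$ have the joint distribution
\begin{equation}
Z_N^{-1}\prod_{j<k}(x_j-x_k)^2\,d\mu(x_1)\cdots d\mu(x_N).
\end{equation}
The orthonormal polynomials of $\mu$ satisfy
\begin{equation}
xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1},\qquad a_n>0,\quad p_{-1}=0,
\end{equation}
and the mean counting measure of the eigenvalues is $d\rho_N=\sum_{j<N}p_j^2\,d\mu$, see [Me]. Write $\nu_{[r]}$ for the image of a measure $\nu$ under $x\mapsto rx$. For $c_N>0$ the contracted density of eigenvalues is the probability measure
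\begin{equation}
\sigma_N=N^{-1}(\rho_N)_{[1/c_N]}.
\end{equation}
We call $(c_n)$ a \emph{contraction sequence of index} $\lambda\ge0$ if it is positive and regularly varying with index $\lambda$ (see [BGT]), and $c_k\le Cc_n$ for $k\le n$.

We first recall what is known. One approach starts from the recurrence coefficients and assumes that
\begin{equation}\label{freud}
a_n/c_n\to1/2,\qquad b_n/c_n\to b.
\end{equation}
Then the contracted zeros of $p_N$ and the measures $\sigma_N$ have the same limit (Nevai and Dehesa [ND], Van Assche [Va]). Liu, Wang and Yan [LWY] calculated its moments directly, proved its invariance under polynomial factors in the weight, and described it by the equation $\sigma-\lambda(x\sigma)'=\nu$. Equivalently,
\begin{equation}\label{deform}
\sigma=\int_0^1\nu_{[s^\lambda]}\,ds,\qquad
\int x^k\,d\sigma=\frac1{1+\lambda k}\int x^k\,d\nu .
\end{equation}
Here $\nu$ has the arcsine density $f_b(x)=\pi^{-1}(1-(x-b)^2)^{-1/2}$ on $(b-1,b+1)$. This $\sigma$ is the Nevai--Ullman law $\sigma_{\lambda,b}$, and $\sigma_{1/2,0}$ is the semicircle law. See [SwT] for recent results that start from unbounded coefficients.

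The other approach starts from the weight. Erd\H os [Er] obtained the arcsine law for rapidly decreasing weights, and a partial converse is in [EF]. Rakhmanov [Ra1] and Mhaskar and Saff [MS] treated weights like $e^{-|x|^\alpha}$ by potential theory with an external field, see also [GR, SaT]. Lubinsky, Mhaskar and Saff [LMS] proved Freud's conjecture \eqref{freud} for such weights. Discrete measures with regularly placed atoms and regular masses lead to a constrained equilibrium problem [Ra2, DS, KV].

These theories give sufficient conditions. Even for compact support, the known conditions on the size of $\mu$ which are sufficient for regular $n$th root asymptotics differ from those known to be necessary [StT, Chapter 4], and the survey [To] records the lack of a criterion. For microscopic limits at a fixed point, necessary and sufficient conditions were found in [ELW]. We give such conditions for the global limit.

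In Section 2 we classify the limits. In Section 3 we show how a limit is reflected in the masses of small intervals. Section 4 derives the domains of attraction from this, and Section 5 treats weights with monotone tails.

Fix a contraction sequence of index $\lambda$. Let $\nu$ be a probability measure of compact support and let $a>0$. We say that $\mu$ is \emph{attracted to} $(\nu,a)$ if $\sigma_N$ converges weakly to the law $\sigma$ of \eqref{deform}, and
\begin{gather}
a_n+|b_n|=O(c_n),\label{bdd}\\
(a_1\cdots a_N)^{1/N}/c_N\to ae^{-\lambda}.\label{lead}
\end{gather}
Put
\begin{equation}\label{G}
\gamma(z)=\int\log|z-y|\,d\nu(y)-\log a,\qquad G(z)=\int_0^1\gamma(z/s^\lambda)\,ds .
\end{equation}
Under \eqref{bdd}, attraction is the same as the root asymptotics $|p_N(c_Nz)|^{1/N}\to e^{G(z)}$ for $z\notin\R$. The pair $(\nu,a)$ is called \emph{admissible} if $\gamma\ge0$ on $\mathbb C$.

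\begin{theorem}\label{t1}
For every contraction sequence of index $\lambda\ge0$ the following hold.

(1) The weak limits of the sequence $(\sigma_N)$, for measures $\mu$ satisfying \eqref{bdd}, are exactly the laws \eqref{deform} with $\nu$ a probability measure of compact support.

(2) Some measure is attracted to $(\nu,a)$ if and only if $(\nu,a)$ is admissible.
\end{theorem}

Thus the deformation of moments studied in [LWY] produces all limits under \eqref{bdd}. Theorem \ref{t1} is the elementary part of the theory. Its second part is close to the inverse theory of stationary Jacobi matrices of Carmona and Kotani [CK].

To describe the domains of attraction, put
\[
d(I,I')=\inf_{x\in I,\ y\in I'}\frac{|x-y|}{1+|x|+|y|}.
\]
A finite family of compact intervals $I_1,\dots,I_m$, single points being allowed, is a \emph{$v$-packing} if
\begin{equation}\label{pack}
\mu(I_i)\prod_{j\ne i}d(I_i,I_j)^2\ge e^{-v}\qquad\text{for every }i .
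\end{equation}
Let $\cN(\Delta,v)$ be the supremum of the sizes of the $v$-packings contained in $\Delta$. It is nondecreasing in $\Delta$ and in $v$. Since $d\le1$, a subfamily of a $v$-packing is a $v$-packing. Write $\Delta(x,\delta)=[x-\delta,x+\delta]$. Our main result is the following.

\begin{theorem}\label{t2}
Let $(c_n)$ be a contraction sequence of index $\lambda\ge0$, let $(\nu,a)$ be admissible, and define $\sigma$ and $G$ by \eqref{deform} and \eqref{G}. Then $\mu$ is attracted to $(\nu,a)$ if and only if
\begin{equation}\label{mom}
\Big(\int x^{2n}\,d\mu\Big)^{1/2n}=O(c_n)
\end{equation}
and, for every real $x\ne0$, every $\varepsilon\in(0,1)$ and all sufficiently small $\delta>0$,
\begin{align}
\liminf_{N\to\infty}\frac1N\,\cN\big(c_N\Delta(x,\delta),\,N(2G(x)+\varepsilon)\big)&\ge\sigma(\Delta(x,\delta))-\varepsilon\delta,\label{L}\\
\limsup_{N\to\infty}\frac1N\,\cN\big(c_N\Delta(x,(1-\varepsilon)\delta),\,N(2G(x)-\varepsilon)\big)&\le\sigma(\Delta(x,\delta))+\varepsilon\delta.\label{U}
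\end{align}
\end{theorem}

For $\lambda>0$ the criterion has a simpler form. Let $\alpha=1/\lambda$, and let $Q$ be regularly varying with index $\alpha$ and $Q(c_N)\sim N$. Define the lower packing densities
\begin{equation}
\underline D_\pm(v)=\liminf_{\delta\to0}\ \liminf_{r\to\infty}\frac{\cN\big(\pm[r,(1+\delta)r],\,vQ(r)\big)}{\delta\,Q(r)},
\end{equation}
and define $\overline D_\pm(v)$ with two upper limits. Let $g_b$ be the Green function of the complement of $[b-1,b+1]$ with pole at infinity, and put
\begin{equation}\label{kappa}
\kappa_\pm=2\alpha\int_{\max(0,1\pm b)}^\infty\frac{g_b(\pm u)}{u^{\alpha+1}}\,du,\qquad
C_\pm=\alpha\int_0^\infty\frac{f_b(\pm u)}{u^{\alpha}}\,du .
\end{equation}
These constants may be infinite. We say that \eqref{freud} holds \emph{boundedly in the mean} if \eqref{bdd} holds and
\begin{equation}\label{mean}
\frac1N\sum_{n=1}^N\Big(\Big|\log\frac{2a_n}{c_n}\Big|+\Big|\frac{b_n}{c_n}-b\Big|\Big)\to0 .
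\end{equation}

\begin{theorem}\label{t3}
Let $(c_n)$ be a contraction sequence of index $\lambda>0$.

(1) For admissible $(\nu,a)$ and $y>0$ put
\[
K_\pm(y)=2\alpha\int_y^\infty\frac{\gamma(\pm u)}{u^{\alpha+1}}\,du,\qquad
F_\pm(y)=\alpha\int_{\pm u>y}\frac{d\nu(u)}{|u|^{\alpha}} .
\]
Then $\mu$ is attracted to $(\nu,a)$ if and only if \eqref{mom} holds and, for both signs and all $y>0$,
\[
\underline D_\pm(v)\ge F_\pm(y)\ \text{ for }v>K_\pm(y),\qquad
\overline D_\pm(v)\le F_\pm(y)\ \text{ for }v<K_\pm(y).
\]

(2) The relation \eqref{freud} holds boundedly in the mean if and only if \eqref{mom} holds,
\[
\overline D_\pm(v)=0\ \text{ for }v<\kappa_\pm,\qquad
\underline D_\pm(v)\ge C_\pm\ \text{ for }v>\kappa_\pm,
\]
and, in the case $|b|>1$, also $\overline D_\pm(v)\le C_\pm$ for all $v$.
\end{theorem}

\begin{remark}
Let $\mu=\sum w_j\delta_{x_j}$, with $|x_i-x_j|\ge c|x_j|/Q(|x_j|)$ for $i\neq j$ and large $|x_j|$. The interval $\pm[r,(1+\delta)r]$ contains $O(\delta Q(r))$ atoms. The product of the distances $d$ from one of them to the others is at least $\exp(-C\delta\log(1/\delta)Q(r))$. In Theorem \ref{t3} one may therefore replace $\cN(\Delta,v)$ by the number of atoms in $\Delta$ with $w_j\ge e^{-v}$. No regularity of the masses is required.
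\end{remark}

\begin{remark}
For $|b|<1$ the constants $C_\pm$ are infinite exactly when $\lambda\le1$. For $\lambda>1$ they are finite, sharp thresholds for the amount of support that the measure must have. For $|b|>1$ they are the constants that appear in [LWY] in the solution of the homogeneous differential equation. We do not characterize the termwise limits \eqref{freud}.
\end{remark}

The case $c_N=1$ gives a criterion for regularity. A measure with compact support $E$ is \emph{regular} in the sense of [StT] if $(a_1\cdots a_n)^{1/n}\to\capa E$.

\begin{corollary}\label{c4}
Let $E=\supp\mu\subset\R$ be compact and of positive capacity, with equilibrium measure $e_E$. Then $\mu$ is regular if and only if, for $e_E$-almost every $x$,
\begin{equation}\label{reg}
\lim_{\delta\to0}\ \frac1{e_E(\Delta(x,\delta))}\ \liminf_{v\to\infty}\frac{\cN(\Delta(x,\delta),v)}{v}=\infty .
\end{equation}
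\end{corollary}

Theorem \ref{t2} also shows that the limit is unchanged when the mass is moved.

\begin{corollary}\label{c5}
Let $c_N\to\infty$ and let $\mu$ be attracted to $(\nu,a)$. Let $\varphi$ be an increasing bi-Lipschitz map of $\R$ with $\varphi(x)/x\to1$ as $|x|\to\infty$. Let $0\le q(x)\le C(1+|x|)^C$, with $q(x)\ge|x|^{-C}$ for large $|x|$. Then the normalization of $q\,d(\varphi_*\mu)$ is attracted to $(\nu,a)$.
\end{corollary}

Finally we turn to the density alone. We say that $\mu$ has \emph{monotone tails} if its support is unbounded and, outside some interval $[-x_0,x_0]$, it has a density $\omega=e^{-V}$ which is nonincreasing in $|x|$ on each half-line. The value $V=+\infty$ is allowed. For $|b|\le1$ put
\begin{equation}
W(x)=2\int_0^\infty g_b(x/s^\lambda)\,ds .
\end{equation}
If $\lambda>0$, then $W(\pm y)=\kappa_\pm y^\alpha$ for $y>0$. If $\lambda=0$, then $W$ is $0$ on $[b-1,b+1]$ and $+\infty$ elsewhere.

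\begin{theorem}\label{t6}
Let $\mu$ have monotone tails.

(1) Suppose that, for some positive numbers $c_N$, the measures $\sigma_N$ converge weakly to a probability measure $\sigma\ne\delta_0$. Then $(c_N)$ is a contraction sequence of some index $\lambda\ge0$. After multiplication of $c_N$ by a constant, $\sigma=\sigma_{\lambda,b}$ with $|b|\le1$, and \eqref{freud} holds boundedly in the mean.

(2) Let $(c_N)$ be a contraction sequence of index $\lambda$ and let $|b|\le1$. Then $\sigma_N\to\sigma_{\lambda,b}$ if and only if, for all $x\neq0$,
\begin{equation}\label{V}
\liminf_{N\to\infty}\frac{V(c_Nx)}N\ge W(x),\qquad
\lim_{N\to\infty}\frac{V(c_Nx)}N=W(x)\ \text{ if }|x-b|<1 .
\end{equation}
\end{theorem}

\begin{corollary}\label{c7}
Let $\mu$ have monotone tails. The semicircle law is the limit of $\sigma_N$ for some $c_N>0$ if and only if $V$ is finite for large $|x|$ and
\[
\lim_{x\to+\infty}\frac{V(tx)}{V(x)}=t^2\qquad\text{for all real }t\ne0 .
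\]
If $\mu$ is even, the arcsine law is the limit for some $c_N>0$ if and only if $V(tx)/V(x)\to\infty$ as $x\to+\infty$ for every $t>1$.
\end{corollary}

\begin{remark}
The sufficiency in Theorem \ref{t6}(2) and Corollary \ref{c7} is essentially classical [Er, Ra1, MS, GR]. What is new there is part (1) and the necessity. For these weights the regular variation assumed in [ND, Va, LWY] is forced by the existence of a limit. By Theorem \ref{t1}, part (1) fails for general measures.
\end{remark}

\section{Classification of the limits}

Throughout, $\|\cdot\|$ is the norm of $L^2(\mu)$, and $C$ is a constant independent of $n$ and $N$ which may change from line to line. We use the following facts from potential theory [SaT, Chapter I]. If $\tau,\tau'$ have compact support, finite logarithmic energy and equal mass, then
\begin{equation}\label{energy}
\iint\log|x-y|\,d(\tau-\tau')(x)\,d(\tau-\tau')(y)\le0,
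\end{equation}
with equality only for $\tau=\tau'$. If $E\subset\R$ is compact and of positive capacity, then $e_E$ is the unique probability measure on $E$ that maximizes $\iint\log|x-y|$, and the maximum is $\log\capa E$. This double integral is weakly upper semicontinuous on measures with uniformly bounded supports. The function $g_E(z)=\int\log|z-y|\,de_E-\log\capa E$ is nonnegative, positive off $E$, and zero $e_E$-almost everywhere.

The first lemma does not need regular variation. Assume only that
\begin{equation}\label{B}
a_n+|b_n|\le Cc_n,\qquad c_k\le Cc_n\ \text{ for }k\le2n .
\end{equation}
Consider a sequence of pairs $(n,N)$ with $N\to\infty$ and $n/N\to t\in(0,\infty)$, along which
\[
\frac1N(\rho_n)_{[1/c_N]}\to\tau\ \text{ weakly},\qquad
\frac1N\log\frac{a_1\cdots a_n}{c_N^{\,n}}\to\ell\in\R .
\]
Put $H(z)=\int\log|z-y|\,d\tau(y)-\ell$. We call $(\tau,H)$ a \emph{limit state} of mass $t$. If
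\begin{equation}\label{nondeg}
a_1\cdots a_n\ge(c_n/C)^n,
\end{equation}
then every sequence with $n/N\to t$ has a subsequence which defines a limit state. Write
\[
P_n(z)=p_n(c_Nz),\qquad \mathcal K_n(z)=\sum_{j<n}|p_j(c_Nz)|^2 .
\]

\begin{lemma}\label{state}
Let $(\tau,H)$ be a limit state. Then $\tau$ has compact support, the counting measure of the zeros of $P_n$ divided by $N$ tends to $\tau$, and $N^{-1}\log|P_n|\to H$ locally uniformly off $\R$. Moreover,
\begin{equation}\label{CD}
\mathcal K_n(z)\le C|P_n(z)|^2/|\operatorname{Im}z|^2,
\end{equation}
and $H\ge0$ on $\mathbb C$. In particular $H$ is locally bounded, and $\tau$ has finite energy and no atoms. If $(\tau',H')$ is a limit state of larger mass with the same indices $N$, then $\tau\le\tau'$ and $H\le H'$.
\end{lemma}

\begin{proof}
Let $J$ be the Jacobi matrix of $\mu$ and $J_n$ its $n\times n$ truncation, whose eigenvalues are the zeros of $p_n$. The $k$th moment of $\rho_n$ is $\sum_{j<n}(J^k)_{jj}$. It differs from $\operatorname{Tr}J_n^k$ only in the last $k$ terms, hence by $O(c_N^k)$. Since $J_n$ has norm $O(c_N)$, the assertions about $\tau$ and the zeros follow. The leading coefficient of $p_n$ is $(a_1\cdots a_n)^{-1}$, which gives the limit of $N^{-1}\log|P_n|$.

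The matrix $z-J_n$ maps $(p_0(z),\dots,p_{n-1}(z))$ to $(0,\dots,0,a_np_n(z))$. As $J_n$ is symmetric, this gives \eqref{CD}. From $\mathcal K_n\ge1$, and $|P_n|^2\le\mathcal K_{n'}$ for $n<n'$, we get $0\le H\le H'$ off $\R$. These inequalities extend to $\R$, because $H(x+iy)$ decreases to $H(x)$ as $y\downarrow0$. Finally, $\rho_n\le\rho_{n'}$.
\end{proof}

In the rest of this section $(c_n)$ is a contraction sequence, and $c_0=c_1$.

\begin{lemma}\label{range}
Condition \eqref{bdd} implies \eqref{mom}. Conditions \eqref{mom} and \eqref{nondeg} together imply \eqref{bdd}.
\end{lemma}

\begin{proof}
The first assertion follows by applying the recurrence $n$ times to $p_0$. For the second, let $B_n=\max_{k\le n}\|xp_k\|$, and recall that $\|xp_k\|^2=a_k^2+b_k^2+a_{k+1}^2$. The zeros of $p_n$ have modulus at most $3B_{n-1}$. By Jensen's inequality, \eqref{nondeg} and \eqref{mom},
\[
\|xp_n\|^{2n}\le\|x^{2n}p_n\|
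\le\Big(\frac C{c_n}\Big)^n\big\|x^{2n}(|x|+3B_{n-1})^n\big\|
\le\big(Cc_n(c_n+B_{n-1})\big)^n .
\]
Take $L\ge B_0/c_0$ with $C(1+L)\le L^2$. Induction gives $B_n\le L\max_{k\le n}c_k$.
\end{proof}

Under \eqref{bdd}, let $\tilde J$ be the bounded Jacobi matrix with entries $\tilde a_n=a_n/c_n$ and $\tilde b_n=b_n/c_n$.

\begin{lemma}\label{reduce}
Assume \eqref{bdd}. Then $\sigma_N$ converges weakly if and only if there is a probability measure $\nu$ of compact support such that
\begin{equation}\label{dos}
\frac1N\sum_{n<N}(\tilde J^k)_{nn}\to\int x^k\,d\nu,\qquad k=0,1,\dots .
\end{equation}
The limit is then given by \eqref{deform}. Condition \eqref{lead} is equivalent to $N^{-1}\sum_{n=1}^N\log\tilde a_n\to\log a$.
\end{lemma}

\begin{proof}
For a bounded sequence $(u_n)$ we have
\begin{equation}\label{ces}
\frac1N\sum_{n<N}u_n\to u\quad\Longleftrightarrow\quad
\frac1N\sum_{n<N}\Big(\frac{c_n}{c_N}\Big)^ku_n\to\frac u{1+\lambda k}.
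\end{equation}
Indeed, let $1<t<2$ and subtract the sums for $N$ and $[tN]$. Either statement then shows that the mean of $u_n$ over $N\le n<tN$ is $u+O(t-1)+o(1)$. This in turn gives both statements, on dividing $[\varepsilon N,N)$ into such blocks and letting $t\to1$ and $\varepsilon\to0$.

Since $c_{n+1}/c_n\to1$, we have $(J^k)_{nn}=c_n^k((\tilde J^k)_{nn}+o(1))$. Under \eqref{bdd}, weak convergence of $\sigma_N$ is equivalent to convergence of its moments. The left sides of \eqref{dos} are the moments of probability measures on a fixed compact interval. So \eqref{ces} proves the first two assertions. The last follows from $N^{-1}\sum_{n\le N}\log(c_n/c_N)\to-\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{reduce}, every limit has the form \eqref{deform}. Given $\nu$, take $\tilde a_n\to0$ and a bounded sequence $\tilde b_n$ equidistributed with respect to $\nu$. Then \eqref{dos} holds, and Favard's theorem provides $\mu$. This proves (1).

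Suppose that $\mu$ is attracted to $(\nu,a)$. By Lemma \ref{reduce}, $(\nu,\gamma)$ is a limit state for the spectral measure of $\tilde J$ with the contraction sequence $1$. Hence $\gamma\ge0$.

Conversely, let $(\nu,a)$ be admissible, and let $\nu_\eta$ be the convolution of $\nu$ with the uniform law on $[-\eta,\eta]$. Then $\int\log|x-y|\,d\nu_\eta(y)\ge\log a$ for all $x$. Let $y_i$ be a quantile of $\nu_\eta$ of order $(i-\frac12)/m$, $1\le i\le m$. These points are at least $2\eta/m$ apart. The function $y\mapsto\log\max(|y-y_i|,2\eta/m)$ has variation $O_\eta(\log m)$ on the convex hull of the support, so
\[
\sum_{j\ne i}\log|y_i-y_j|\ge m\log a-O_\eta(\log m).
\]
The $m\times m$ Jacobi matrix of a probability measure $\sum w_i\delta_{y_i}$ with $w_i>0$ has the eigenvalues $y_i$. By Lagrange interpolation, the product $A$ of its superdiagonal entries satisfies
\[
A^{-2}=\sum_iw_i^{-1}\prod_{j\ne i}(y_i-y_j)^{-2}.
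\]
Equal weights give $\log A\ge m\log a-O_\eta(\log m)$, and $A\to0$ as $w_1\to0$. So we can arrange that $\log A=m\log a+O_\eta(\log m)$.

Letting $\eta\to0$, and $m\to\infty$ fast enough, we obtain uniformly bounded blocks whose eigenvalue distributions tend to $\nu$ and for which $m^{-1}\log A\to\log a$. Join these blocks by off-diagonal entries equal to $1$. Repeat each block so often that one copy of the next has a negligible effect on the means in Lemma \ref{reduce}. The resulting matrix $\tilde J$ satisfies both conditions of that lemma.
\end{proof}

The next lemma is Simon's argument for the Ces\`aro--Nevai class [Si], applied to $\tilde J$.

\begin{lemma}\label{cesaro}
A measure is attracted to $(f_b\,dx,1/2)$ if and only if \eqref{freud} holds boundedly in the mean.
\end{lemma}

\begin{proof}
Conditions \eqref{bdd} and \eqref{mean} give attraction by Lemma \ref{reduce}. Conversely, attraction implies that the Ces\`aro means of $\tilde b_n$, $2\tilde a_n^2+\tilde b_n^2$ and $\log2\tilde a_n$ tend to $b$, $b^2+\frac12$ and $0$. So the means of
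\[
\big(4\tilde a_n^2-1-\log4\tilde a_n^2\big)+2(\tilde b_n-b)^2
\]
tend to zero. Both terms are nonnegative, and $|\log u|\le\eta+C_\eta(u-1-\log u)$ for all $u,\eta>0$. This gives \eqref{mean}.
\end{proof}

\section{Localization of the weight}

We first compare packings with an extremal problem on a compact interval $\Delta$. Let $h_k(\Delta)$ be the minimum of $\int_\Delta|T|^2d\mu$ over monic polynomials $T$ of degree $k$. Moving a zero to the nearest point of $\Delta$ does not increase $|T|$ on $\Delta$, so some minimizer has all its zeros in $\Delta$. For compact intervals $I_0,\dots,I_k\subset\Delta$ put
\[
\Pi=\min_i\ \mu(I_i)\prod_{j\ne i}\dist(I_i,I_j)^2 .
\]

\begin{lemma}\label{alt}
Let $\mu$ be any probability measure on $\R$.

(1) Every such family satisfies $\Pi\le(k+1)h_k(\Delta)$.

(2) If $h=h_k(\Delta)>0$, then some family satisfies
\[
\Pi\ge C^{-k-1}\,h\big/\log\big(2|\Delta|^{2k}/h\big),
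\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
(1) We may assume that $\Pi>0$, so that the intervals are disjoint. Let $T$ be a minimizer, and let $x_i$ minimize $|T|$ on $I_i$. Lagrange interpolation gives $1=\sum_iT(x_i)\prod_{j\ne i}(x_i-x_j)^{-1}$. By the Cauchy--Schwarz inequality,
\[
1\le\frac{k+1}{\Pi}\sum_iT(x_i)^2\mu(I_i)\le\frac{k+1}\Pi\,h_k(\Delta).
\]

(2) For $k=0$ take $I_0=\Delta$. Let $k\ge1$, and scale so that $|\Delta|=1$. Choose $(x_0,\dots,x_k)$ at random from the unitary ensemble of order $k+1$ of $\mu|_\Delta$, which exists because $h>0$. Fix $i$, condition on the other points, and put
\[
L(x)=\prod_{j\ne i}(x-x_j),\qquad r(x)=\min_{j\ne i}|x-x_j| .
\]
The conditional law of $x_i$ is proportional to $L^2d\mu$ on $\Delta$, hence at most $h^{-1}L^2d\mu$. Let $q$ be the least integer with $4^{-q}\le h/(4(k+1))$. As $L^2\le r^2$ on $\Delta$, the event $r(x_i)\le2^{-q}$ has probability at most $1/(4(k+1))$.

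For $0\le m<q$, the set $\{x\in\Delta:2^{-m-1}<r(x)\le2^{-m}\}$ can be divided into at most $8k$ cells of diameter at most $2^{-m-3}$. Call a cell light if the integral of $L^2d\mu$ over it is less than $h/(32k(k+1)q)$. The probability that $x_i$ lies in a light cell is at most $1/(4(k+1))$.

Hence there is a configuration in which neither event occurs for any $i$. For this configuration let $r_i=\min_{j\ne i}|x_i-x_j|$ and $I_i=\Delta\cap\Delta(x_i,r_i/4)$. Then $I_i$ contains the cell of $x_i$. Also $|L|\le(5/4)^k|L(x_i)|$ on $I_i$, and $\dist(I_i,I_j)\ge|x_i-x_j|/2$. Therefore
\[
\Pi\ge\Big(\frac25\Big)^{2k}\frac h{32k(k+1)q},
\]
which proves (2).
\end{proof}

We can now read the packing numbers from an arbitrary limit state. The lower bound below rests on the observation used in [LWY] for polynomial perturbations, that the multiples of a polynomial of degree $k$ form a subspace of codimension $k$. Here that polynomial is extremal for a small interval, and $k$ is proportional to $N$.

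\begin{theorem}\label{local}
Assume \eqref{B}, and let $(\tau,H)$ be a limit state. For every real $x\ne0$, every $\varepsilon\in(0,1)$ and all sufficiently small $\delta$, we have along the defining sequence
\begin{align}
\liminf\frac1N\,\cN\big(c_N\Delta(x,\delta),\,N(2H(x)+\varepsilon)\big)&\ge\tau(\Delta(x,\delta)),\label{LL}\\
\limsup\frac1N\,\cN\big(c_N\Delta(x,(1-\varepsilon)\delta),\,N(2H(x)-\varepsilon)\big)&\le\tau(\Delta(x,\delta)).\label{UU}
\end{align}
\end{theorem}

\begin{proof}
We work with the measure $\mu_N=\mu_{[1/c_N]}$, to which $h_k$ and $\Pi$ now refer. Let $\delta<\frac12\min(1,|x|)$, and put $\Delta=\Delta(x,\delta)$ and $m=\tau(\Delta)$. Since $\inf c_N>0$, for intervals $I,I'\subset\Delta$ the numbers $d(c_NI,c_NI')$ and $\dist(I,I')$ are comparable, with a constant depending on $x$ but not on $\delta$ or $N$. For a family of $k+1$ intervals, passing between \eqref{pack} and $\Pi$ thus costs a factor at most $C_x^k$. Because $H(x)$ is finite,
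\begin{equation}\label{small}
m\log(1/\delta)\to0\qquad(\delta\to0).
\end{equation}
In what follows, $\delta$ is first taken small and then $N$ large.

\emph{Proof of \eqref{UU}.} Write $P_n=TB$, where $T$ is the monic polynomial formed from the $k$ zeros of $P_n$ in $\Delta$. Then $k/N\to m$. At $z=x+i\delta$ we have $|T(z)|\le1$ and $H(z)\ge H(x)$, so
\[
\log|B(z)|\ge N(H(x)-o(1)).
\]
Let $y\in\Delta'=\Delta(x,(1-\varepsilon)\delta)$, and let $\zeta$ be a zero of $B$. Then $|y-\zeta|\ge\varepsilon|x-\zeta|$, and hence
\[
\log\frac{|z-\zeta|}{|y-\zeta|}\le\frac2\varepsilon\min\Big(1,\frac\delta{|x-\zeta|}\Big).
\]
The integral of the right side against $d\tau(\zeta)$ tends to zero with $\delta$, since $\tau$ has no atom at $x$. Thus $B^2\ge e^{N(2H(x)-\varepsilon/2)}$ on $\Delta'$. From $\int P_n^2d\mu_N=1$ we obtain
\[
h_k(\Delta')\le e^{-N(2H(x)-\varepsilon/2)} .
\]
An $N(2H(x)-\varepsilon)$-packing of $k+1$ intervals in $c_N\Delta'$ would give, by Lemma \ref{alt}(1),
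\[
h_k(\Delta')\ge C_x^{-k}(k+1)^{-1}e^{-N(2H(x)-\varepsilon)} .
\]
These bounds are incompatible once $m\log C_x<\varepsilon/4$. So the packing number is at most $k$.

\emph{Proof of \eqref{LL}.} We may assume that $m>0$. The zeros of all $p_j$ are real, so $\mathcal K_n(y+iu)$ increases with $|u|$. Apply \eqref{CD} at height $2\delta$. By Lemma \ref{state} and the upper semicontinuity of $H$,
\begin{equation}\label{Kb}
\mathcal K_n(z)\le e^{N(2H(x)+\varepsilon/8)}\qquad\text{for }|z-x|\le2\delta .
\end{equation}
Fix $0<\theta<m$ and put $k=[\theta N]$. We claim that, for large $N$,
\begin{equation}\label{hk}
h_k(\Delta)>e^{-N(2H(x)+\varepsilon/2)} .
\end{equation}
Suppose not, and let $T$ be a minimizer with its zeros in $\Delta$. Let $P=TB$ be any real multiple of $T$ of degree less than $n$ with $\int P^2d\mu_N=1$. On the circle $|z-x|=2\delta$ we have $|P|^2\le\mathcal K_n$ and $|T|\ge\delta^k$. The maximum principle, \eqref{Kb} and \eqref{small} give $B^2\le e^{N(2H(x)+\varepsilon/4)}$ on $\Delta$. Hence
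\[
\int_\Delta P^2\,d\mu_N\le e^{-\varepsilon N/4}.
\]
On $\R$, the function $\mathcal K_n$ is the sum of the squares of any real orthonormal basis of the polynomials of degree less than $n$. Choose a basis of which $n-k$ elements are multiples of $T$. Then
\[
\rho_n(c_N\Delta)\le k+ne^{-\varepsilon N/4}.
\]
For large $N$ this contradicts $\rho_n(c_N\Delta)/N\to m>\theta$, and \eqref{hk} is proved.

Lemma \ref{alt}(2) and \eqref{hk} now give a $v$-packing of $k+1$ intervals in $c_N\Delta$ with
\[
v\le N(2H(x)+\varepsilon/2)+C_x'mN+O(\log N)\le N(2H(x)+\varepsilon).
\]
The choice of $\delta$ did not depend on $\theta$. Letting $\theta\uparrow m$ completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{t2} and \ref{t3}}

The sufficiency in Theorem \ref{t2} comes from a comparison: of two states with the same packings, the one with the larger potential at a point has the larger density there.

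\begin{lemma}\label{diff}
Let $\tau,\tau'$ be finite measures on $\R$ and $X$ a Borel set. Suppose that for each $x\in X$ and each sufficiently small $\varepsilon>0$,
\[
\tau(\Delta(x,(1-\varepsilon)\delta))\le\tau'(\Delta(x,\delta))+\varepsilon\delta
\]
for all sufficiently small $\delta$. Then $\tau\le\tau'$ on $X$.
\end{lemma}

\begin{proof}
Let $\xi$ be the sum of $\tau$, $\tau'$ and Lebesgue measure, and let $u,u'$ be the densities of $\tau,\tau'$ with respect to $\xi$. For $\xi$-almost every $x$ they are the limits of the ratios of the masses of $\Delta(x,\delta)$. There are arbitrarily small $\delta$ with
\[
\xi(\Delta(x,(1-\varepsilon)\delta))\ge(1-\varepsilon)^2\xi(\Delta(x,\delta)),
\]
since otherwise $2\delta\le\xi(\Delta(x,\delta))=O(\delta^2)$. Along these $\delta$ we get $(1-\varepsilon)^2u(x)\le u'(x)+\varepsilon$ for almost every $x\in X$. Let $\varepsilon\to0$.
\end{proof}

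\begin{proof}[Proof of Theorem \ref{t2}]
By Fubini's theorem, $G(z)=\int\log|z-y|\,d\sigma-\log(ae^{-\lambda})$. If $\mu$ is attracted to $(\nu,a)$, then $(\sigma,G)$ is a limit state along $n=N$. Necessity follows from Lemma \ref{range} and Theorem \ref{local}.

Assume now \eqref{mom}, \eqref{L} and \eqref{U}. Since $G\ge0$, the measure $\sigma$ has finite energy and no atoms.

\emph{Step 1: existence of limit states.} For $\sigma$-almost every $x$ we have $\liminf_{\delta\to0}\sigma(\Delta(x,\delta))/\delta>0$. Apply \eqref{L} at such a point $x\neq0$, with $\varepsilon$ and $\delta<|x|/2$ small. For some $\theta\in(0,1)$ and all large $N$, the interval $c_N\Delta(x,\delta)$ contains a $CN$-packing of at least $\theta N$ intervals. Given a large $k$, take $N=\lceil(k+1)/\theta\rceil$ and keep $k+1$ of these intervals. The least norm of a monic polynomial of degree $k$ is $a_1\cdots a_k$, so Lemma \ref{alt}(1) gives
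\[
(a_1\cdots a_k)^2\ge(k+1)^{-1}(|x|c_N)^{2k}e^{-CN}.
\]
This is \eqref{nondeg}, and Lemma \ref{range} gives \eqref{bdd}.

\emph{Step 2: comparison.} Let $(\tau,H)$ be a limit state of any mass. Suppose that $x\ne0$ and $H(x)>G(x)$. For small $\varepsilon$ we have $2G(x)+\varepsilon\le2H(x)-\varepsilon$. Combining \eqref{L} for the radius $(1-\varepsilon)\delta$ with \eqref{UU}, we get
\[
\sigma(\Delta(x,(1-\varepsilon)\delta))\le\tau(\Delta(x,\delta))+\varepsilon\delta
\]
for small $\delta$. By Lemma \ref{diff}, $\sigma\le\tau$ on $\{H>G\}$. In the same way, \eqref{LL} and \eqref{U} give $\tau\le\sigma$ on $\{H<G\}$. Hence
\begin{equation}\label{monot}
\int(H-G)\,d(\tau-\sigma)\ge0 .
\end{equation}
If $\tau$ has mass $1$, the left side is the double integral in \eqref{energy}, and so $\tau=\sigma$. This proves $\sigma_N\to\sigma$.

\emph{Step 3: the leading coefficient.} Suppose that $(a_1\cdots a_n)^{1/n}/c_n\to ae^{-\lambda-\eta}$ along a sequence of degrees $n$. By Step 1, $\eta$ is finite. For $t$ near $1$ put $N=[n/t]$. These pairs define the limit state $(\tau_t,G_t+t\eta)$, where
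\[
\tau_t=\int_0^t\nu_{[s^\lambda]}\,ds,\qquad G_t(z)=\int_0^t\gamma(z/s^\lambda)\,ds .
\]
The measure $\tau_t-\sigma$ has mass $t-1$ and total variation $|t-1|$. As $\gamma$ is locally bounded, $|G_t-G|\le C|t-1|$ on its support. So \eqref{monot} gives $t\eta(t-1)\ge-C(t-1)^2$. Letting $t\to1$ from both sides, we find $\eta=0$. This proves \eqref{lead}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(1) An admissible $\nu$ has no atoms, so $F_\pm$ is continuous. A change of variable in \eqref{deform} and \eqref{G} shows that, for $y>0$, the density of $\sigma$ at $\pm y$ is $y^{\alpha-1}F_\pm(y)$ and that $2G(\pm y)=y^\alpha K_\pm(y)$. Further,
\[
c_N\Delta(\pm y,\delta)=\pm[r,(1+\delta')r],\qquad r=c_N(y-\delta),\quad\delta'=\frac{2\delta}{y-\delta},
\]
and $Q(r)\sim N(y-\delta)^\alpha$. Since $c_{N+1}/c_N\to1$ and $\cN$ is monotone, we can pass between these values of $r$ and all large $r$ at the cost of arbitrarily small relative changes in $\delta'$ and $v$. Dividing \eqref{L} and \eqref{U} by $2\delta y^{\alpha-1}$, we see that their validity for all $\varepsilon$ is equivalent to the stated inequalities.

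(2) By Lemma \ref{cesaro} we apply (1) with $d\nu=f_b\,dx$ and $\gamma=g_b$. For $y>\max(0,1\pm b)$ we have $F_\pm(y)=0$, and $K_\pm(y)$ runs through $(0,\kappa_\pm)$. While $\pm y\in[b-1,b+1]$, we have $K_\pm(y)=\kappa_\pm$, and $F_\pm(y)$ increases to $C_\pm$ as $y$ decreases. There remains the range $0<y<\pm b-1$, which occurs only if $\pm b>1$. There $F_\pm(y)=C_\pm$, and $K_\pm(y)\to\infty$ as $y\to0$ because $g_b(0)>0$. For the opposite sign we then have $\kappa_\mp=\infty$ and $C_\mp=0$. This gives the conditions in (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c4}]
Take $c_N=1$. Let $(\tau,H)$ be a limit state of mass $1$, with constant $\ell$. The measure $\tau$ is supported on $E$, and $\int H\,d\tau\ge0$. Therefore $\ell\le\log\capa E$, and equality forces $\tau=e_E$.

If $\mu$ is regular, $(e_E,g_E)$ is thus a limit state along $n=N$. At a point $x\ne0$ with $g_E(x)=0$, \eqref{LL} shows that the lower limit in $v$ in \eqref{reg} is at least $e_E(\Delta(x,\delta))/\varepsilon$ for small $\delta$. This proves \eqref{reg}.

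Conversely, \eqref{reg} gives \eqref{nondeg} as in Step 1. Let $(\tau,H)$ be any limit state of mass $1$, and let $x\ne0$ satisfy \eqref{reg} and $H(x)>0$. For every $M$, \eqref{UU} gives $Me_E(\Delta(x,(1-\varepsilon)\delta))\le\tau(\Delta(x,\delta))$ when $\varepsilon$ and then $\delta$ are small. By Lemma \ref{diff}, $Me_E\le\tau$ on the set of these points. So $H=0$ almost everywhere for $e_E$, and
\[
0=\int H\,de_E=\int g_E\,d\tau+\log\capa E-\ell .
\]
Hence $\ell=\log\capa E$ for every such state, and $\mu$ is regular.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c5}]
Since $\log c_n=O(\log n)$, the new measure satisfies \eqref{mom}. Fix $x\ne0$ and $\delta<|x|/2$. Both $\varphi$ and $\varphi^{-1}$ map $c_N\Delta(x,\delta)$ into $c_N\Delta(x,\delta+o(1))$, where $\log q=O(\log N)$. They change $d$ by bounded factors. So they turn a $v$-packing of $m$ intervals for one of the two measures into a $(v+Cm+o(N))$-packing for the other.

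By passing to subfamilies, we need only consider $m\le N(\sigma(\Delta(x,\delta))+2\delta)$ in \eqref{L} and \eqref{U}. Then $Cm\le\varepsilon N/4$ for small $\delta$. As $\sigma$ has no atoms, the conditions for $\mu$ with $\varepsilon/2$ imply those for the new measure with $\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{t6}}

Let $\mu$ have monotone tails, with $x_0\ge1$. We take $\omega$ to be left continuous as a function of $|x|$. This does not affect \eqref{V}.

\begin{lemma}\label{apriori}
Under the hypothesis of Theorem \ref{t6}(1), $c_{N'}/c_N\to1$ whenever $N\to\infty$ and $N'/N\to1$. Moreover $c_N\to\infty$, and \eqref{B} and \eqref{nondeg} hold.
\end{lemma}

\begin{proof}
If $N'/N\to1$, then $\rho_{N'}/N'-\rho_N/N\to0$ in total variation. So the contractions of $\rho_N/N$ by $c_N$ and by $c_{N'}$ both tend to $\sigma\ne\delta_0$, which forces $c_{N'}/c_N\to1$. It follows that $c_{N'}$ and $c_N$ are comparable whenever $N'$ and $N$ are.

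Let $w(r)=\max(\omega(r),\omega(-r))$, which is positive for $r\ge2x_0$. Let $R=R_n$ be the largest point of $[2x_0,\infty)$ at which $r^{2n}w(r)$ is maximal. Then $R_n$ is nondecreasing and tends to infinity. We have
\begin{equation}\label{fr}
x^{2n}\omega(x)\le R^{2n}w(R)\ \ (|x|\ge2x_0),\qquad
\int_{|x|\le R}x^{2n}d\mu\le CR^{2n+1}w(R).
\end{equation}
On one of the intervals $I=\pm[R/2,R]$ we have $\omega\ge w(R)$. Expansion in Legendre polynomials gives, for $\deg T\le n$,
\begin{equation}\label{leg}
|T(x)|^2\le C^n(1+|x|/R)^{2\deg T}\,\frac1R\int_I|T|^2dy .
\end{equation}

Let $n\ge4$ and $\deg T\le n/2$. By \eqref{fr} and \eqref{leg},
\[
\int_{|x|>LR}x^2|T|^2d\mu\le C^nR^2\|T\|^2\int_L^\infty u^{2-n}du\le R^2\|T\|^2
\]
for a large constant $L$. Thus $\|xp_k\|\le CR_n$ for $k\le n/2$. The second moment of $\rho_N/N$ is therefore $O(R_{2N}^2)$. Since $\sigma\ne\delta_0$, this implies $c_N\le CR_{2N}$.

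Next let $P=x^{2n}T$ with $\deg T<n$. The same two estimates give, for $0<\eta<1$,
\[
\int_{|x|\le\eta R}|P|^2d\mu\le(C\eta^2)^nR^{4n}w(R)\int_I|T|^2dy\le(16C\eta^2)^n\|P\|^2 .
\]
Fix $\eta$ so that $16C\eta^2\le\frac12$. These $P$ form an $n$-dimensional space of polynomials of degree less than $3n$, so $\rho_{3n}(\{|x|>\eta R_n\})\ge n/2$. Tightness of $(\sigma_N)$ gives $R_n\le Cc_{3n}$. Hence $R_n$ is comparable with $c_n$. This proves \eqref{B} and $c_N\to\infty$.

Finally, for $m=[n/2]$, maximality gives
\[
w(R_n)\ge w(R_m)(R_m/R_n)^{2n}\ge C^{-n}w(R_m).
\]
Iterating, we get $w(R_n)\ge C^{-n}$. A monic $T$ of degree $n$ has $\int_I|T|^2dy\ge C^{-n}R^{2n+1}$, as one sees by letting $x\to\infty$ in \eqref{leg}. This proves \eqref{nondeg}.
\end{proof}

When $c_N\to\infty$, Helly's theorem allows us to pass to a subsequence along which $V(c_Nx)/N$ converges in $[0,\infty]$ for every $x\ne0$. The limit is nondecreasing in $|x|$ on each half-line. Let $U$ be its version which is left continuous in $|x|$.

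\begin{lemma}\label{EL}
Assume \eqref{B} and $c_N\to\infty$. Every limit state $(\tau,H)$ along such a subsequence satisfies $2H\le U$ on $\R\setminus\{0\}$, with equality on $\supp\tau\setminus\{0\}$.
\end{lemma}

\begin{proof}
By symmetry let $x>0$. Let $t$ be the mass of $\tau$, let $0<x'<x$, and put $I=[x'/2,x']$. From $\|p_n\|=1$ and the monotonicity of $\omega$ we get $\int_IP_n^2dy\le e^{V(c_Nx')}$ for large $N$. Hence $\max_IP_n^2\le Cn^2e^{V(c_Nx')}$. The Bernstein--Walsh inequality $|P_n|\le e^{ng_I}\max_I|P_n|$ gives $2H\le U(x)+2tg_I$ off $\R$, and therefore at $x$. Letting $x'\uparrow x$, we obtain $2H(x)\le U(x)$.

If $x\in\supp\tau$, then \eqref{LL} provides a nonempty packing, so
\[
e^{-N(2H(x)+\varepsilon)}\le\mu(c_N\Delta(x,\delta))\le2\delta c_Ne^{-V(c_N(x-\delta))}.
\]
By \eqref{B}, $\log c_N=O(\log N)$. Letting $N\to\infty$, $\delta\to0$ and $\varepsilon\to0$ gives $U(x)\le2H(x)$.
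\end{proof}

The proof of part (1) differentiates the limit state with respect to its mass. For equilibrium measures in an external field this idea is due to Buyarov and Rakhmanov [BR].

\begin{proof}[Proof of Theorem \ref{t6}(1)]
By Lemma \ref{apriori}, every subsequence has a further subsequence with the following three properties. The function $U$ is defined. The ratios $c_{[tN]}/c_N$ converge locally uniformly on $(0,\infty)$ to a positive continuous function $c(t)$. For each rational $t>0$, the pairs $([tN],N)$ define a limit state $(\tau_t,H_t)$, with constant $\ell(t)$.

We have $\tau_t=t\,\sigma_{[c(t)]}$. By Lemma \ref{state}, $S=\supp\sigma$ is compact and has positive capacity. Put $S_t=c(t)S$.

Let $s<t$ be rational. By Lemma \ref{state}, $S_s\subset S_t$, and $\nu_{s,t}=(\tau_t-\tau_s)/(t-s)$ is a probability measure on $S_t$. The function
\[
\frac{H_t(z)-H_s(z)}{t-s}=\int\log|z-y|\,d\nu_{s,t}(y)-\frac{\ell(t)-\ell(s)}{t-s}
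\]
is nonnegative. It vanishes on $S_s\setminus\{0\}$, where $2H_t\le U=2H_s$ by Lemma \ref{EL}. Integrating it against $e_{S_s}$ and against $\nu_{s,t}$, we obtain
\begin{equation}\label{sand}
\log\capa S_s\le\frac{\ell(t)-\ell(s)}{t-s}\le\iint\log|x-y|\,d\nu_{s,t}\,d\nu_{s,t}\le\log\capa S_t .
\end{equation}
Let $s$ and $t$ tend to a real number $r>0$. Every weak limit of $\nu_{s,t}$ is supported on $S_r$. By \eqref{sand} and upper semicontinuity, it equals $e_{S_r}$.

Denote the moments of $\sigma$ and $e_S$ by $M_k$ and $m_k$. Since $c$ is continuous, we have shown that
\[
\frac d{dr}\big(r\,c(r)^kM_k\big)=c(r)^km_k,\qquad r>0,\quad k=0,1,\dots .
\]
For $k=2$, with $c(1)=1$, this gives $c(r)=r^\lambda$, where $1+2\lambda=m_2/M_2$. The number $\lambda$ does not depend on the subsequence, and $\lambda\ge0$ because the sets $S_t$ increase. Thus $(c_N)$ is a contraction sequence of index $\lambda$. The other values of $k$ give $M_k=m_k/(1+\lambda k)$, which is \eqref{deform} with $\nu=e_S$.

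By \eqref{B} and \eqref{nondeg}, $\ell(s)=\lambda s\log s+O(s)$, which tends to zero with $s$. Summing \eqref{sand} over fine partitions, we find
\begin{equation}\label{flow}
\ell(t)=\int_0^t\log(r^\lambda\capa S)\,dr,\qquad H_t(z)=\int_0^tg_S(z/r^\lambda)\,dr .
\end{equation}
Since $\ell(1)$ does not depend on the subsequence, $\mu$ is attracted to $(e_S,\capa S)$.

It remains to identify $S$. If $\lambda>0$, the inclusions $S_s\subset S_t$ give $\theta S\subset S$ for $0\le\theta\le1$. If $\lambda=0$, then $U\ge2tg_S$ for all $t$. So $U$ is infinite off $S\cup\{0\}$, whereas it is finite on $S\setminus\{0\}$ and monotone on each half-line. In both cases $S$ is an interval containing $0$. After multiplying $c_N$ by a constant, we have $S=[b-1,b+1]$ with $|b|\le1$. Then $de_S=f_b\,dx$ and $\capa S=1/2$, and Lemma \ref{cesaro} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}(2)]
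Suppose that $\sigma_N\to\sigma_{\lambda,b}$. Then $S=[b-1,b+1]$ in the preceding proof. Letting $t\to\infty$ in \eqref{flow} and Lemma \ref{EL} gives $U\ge W$, with equality on $S\setminus\{0\}$. This holds for every subsequential limit, and $W$ is continuous on $(b-1,b+1)$. So \eqref{V} follows.

Conversely, assume \eqref{V}. For some $\theta>0$ we have $V(\pm3c_N)\ge\theta N$ for large $N$. As the support is unbounded, this forces $c_N\to\infty$. By monotonicity of $\omega$, for large $n$,
\[
\int x^{2n}d\mu\le(Cc_n)^{2n}+\sum_{N\ge n}(Cc_N)^{2n+1}e^{-\theta N}.
\]
Since $c_N\le Cc_n(N/n)^{\lambda+1}$ for $N\ge n$, we obtain \eqref{mom}. Also $\omega\ge e^{-CN}$ on an interval of length at least $c_N/C$, which gives \eqref{nondeg}. By Lemma \ref{range}, \eqref{B} holds.

Let $(\tau,H)$ be a limit state of mass $1$, along a subsequence for which $U$ is defined. Let $\sigma=\sigma_{\lambda,b}$, and let $G$ be given by \eqref{G} with $\gamma=g_b$. By \eqref{V}, $2G\le W\le U$ on $\R\setminus\{0\}$, with equality $\sigma$-almost everywhere. By Lemma \ref{EL}, $H\ge G$ almost everywhere for $\tau$, and $H\le G$ almost everywhere for $\sigma$. Thus $\int(H-G)\,d(\tau-\sigma)\ge0$, and \eqref{energy} gives $\tau=\sigma$.
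\end{proof}

\begin{proof}[Proof of Corollary \ref{c7}]
For $|b|\le1$, a dilate of $\sigma_{\lambda,b}$ determines $b$ by its support and then $\lambda$ by its second moment. For $\lambda=1/2$ and $b=0$, \eqref{kappa} gives $W(x)=2x^2$. By Theorem \ref{t6}, the semicircle law occurs exactly when $V(c_Nx)/N\to2x^2$ for $0<|x|<1$, for some contraction sequence of index $1/2$. Indeed, replacing $N$ by $[tN]$ extends this limit to all $x\ne0$. Since $c_{N+1}/c_N\to1$ and $V$ is monotone, this implies the stated condition. Conversely, under that condition one can choose $c_N$ with $V(c_N)\sim2N$.

For even $\mu$ and $\lambda=b=0$, \eqref{V} says that $V(c_Nx)/N$ tends to $0$ for $0<x<1$ and to $\infty$ for $x>1$. In the same way, this implies $V(tx)/V(x)\to\infty$ for $t>1$. Conversely, the latter condition gives \eqref{V} for the slowly varying sequence $c_N=\sup\{x:V(x)\le N\}$.
\end{proof}

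\begin{thebibliography}{LWY}

\bibitem[BGT]{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge Univ. Press, 1987.

\bibitem[BR]{BR} V. S. Buyarov and E. A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, Sb. Math. 190 (1999), 791--802.

\bibitem[CK]{CK} R. Carmona and S. Kotani, Inverse spectral theory for random Jacobi matrices, J. Stat. Phys. 46 (1987), 1091--1114.

\bibitem[DS]{DS} P. D. Dragnev and E. B. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, J. Anal. Math. 72 (1997), 223--259.

\bibitem[ELW]{ELW} B. Eichinger, M. Luki\'c and H. Woracek, Necessary and sufficient conditions for universality limits, arXiv:2409.18045.

\bibitem[Er]{Er} P. Erd\H os, On the distribution of the roots of orthogonal polynomials, in: Proc. Conf. on Constructive Theory of Functions (Budapest, 1969), Akad\'emiai Kiad\'o, 1972, 145--150.

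\bibitem[EF]{EF} P. Erd\H os and G. Freud, On orthogonal polynomials with regularly distributed zeros, Proc. London Math. Soc. 29 (1974), 521--537.

\bibitem[GR]{GR} A. A. Gonchar and E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of extremal polynomials, Mat. Sb. 125 (1984), 117--127.

\bibitem[KV]{KV} A. B. J. Kuijlaars and W. Van Assche, Extremal polynomials on discrete sets, Proc. London Math. Soc. 79 (1999), 191--221.

\bibitem[LWY]{LWY} D.-Z. Liu, Z.-D. Wang and K.-H. Yan, Density of eigenvalues and its perturbation invariance in unitary ensembles of random matrices, arXiv preprint, October 2008.

\bibitem[LMS]{LMS} D. S. Lubinsky, H. N. Mhaskar and E. B. Saff, A proof of Freud's conjecture for exponential weights, Constr. Approx. 4 (1988), 65--83.

\bibitem[Me]{Me} M. L. Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.

\bibitem[MS]{MS} H. N. Mhaskar and E. B. Saff, Extremal problems for polynomials with exponential weights, Trans. Amer. Math. Soc. 285 (1984), 203--234.

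\bibitem[Ra1]{Ra1} E. A. Rakhmanov, On asymptotic properties of polynomials orthogonal on the real axis, Math. USSR-Sb. 47 (1984), 155--193.

\bibitem[Ra2]{Ra2} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996), 1213--1228.

\bibitem[SaT]{SaT} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem[Si]{Si} B. Simon, Regularity and the Ces\`aro--Nevai class, J. Approx. Theory 156 (2009), 142--153.

\bibitem[StT]{StT} H. Stahl and V. Totik, \emph{General Orthogonal Polynomials}, Cambridge Univ. Press, 1992.

\bibitem[SwT]{SwT} G. \'Swiderski and B. Trojan, Asymptotic zeros' distribution of orthogonal polynomials with unbounded recurrence coefficients, arXiv:2311.04853.

\bibitem[To]{To} V. Totik, Orthogonal polynomials, Surv. Approx. Theory 1 (2005), 70--125.

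\bibitem[Va]{Va} W. Van Assche, \emph{Asymptotics for Orthogonal Polynomials}, Lecture Notes in Math. 1265, Springer, 1987.

\bibitem[Wi]{Wi} E. P. Wigner, On the distribution of the roots of certain symmetric matrices, Ann. of Math. 67 (1958), 325--327.

\end{thebibliography}

\end{document}
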